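# A $2^{O(1/\sqrt{\varepsilon})}n+O(n\log n)$ TIME APPROXIMATION SCHEME FOR SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the minimization of total weighted completion time plus linear compression cost on one machine. A deterministic algorithm is given which finds a $(1+\varepsilon)$-approximate schedule for every instance with $n$ jobs in $2^{O(1/\sqrt\varepsilon)}n+O(n\log n)$ arithmetic operations. In particular, the ratio $1+1/\log^2 n$ is attained in polynomial time. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent $1/2$ of $1/\varepsilon$ cannot be replaced by a smaller constant, and the exponent $2$ of $\log n$ cannot be replaced by a larger one. The same reduction shows that the problem is strongly NP-hard.

**Keywords** Controllable processing times, Weighted completion time, Approximation scheme, Conditional lower bound

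**2020 MR Subject Classification** 90B35, 68W25, 68Q17

## § 1. Introduction

One machine has to process the jobs $J=\{1,\dots,n\}$. Job $j$ has a weight $w_j>0$ and a normal processing time $p_j>0$. This time may be shortened by any amount $t_j\in[0,u_j]$, where $u_j\le p_j$, at a price $c_j\ge0$ per unit. All data are rational. We seek a sequence and amounts $t_j$ which minimize $\sum w_jC_j+\sum c_jt_j$, where $C_j$ is the completion time of job $j$. As in [1], the problem is written $1/cpt/\sum w_jC_j+c_jt_j$, and its optimal value is $Z^*$.

The model is due to Vickson [2]. It is NP-hard in the ordinary sense (see [3, 4]). Zhang, Tang and Chen [5] obtained the ratio $3/2$ from a convex relaxation, and Xu [6] obtained $1.27$. Chen and Zhang [1] used semi-definite programming to get the expected ratio $1+0.065/(k-1)$, where $k>1$ depends on the instance. They deduced the ratio $1.27$ for large $n$ when the products $w_ip_j$ differ by a factor of at most $1.29$. When every job can be compressed to length zero, that is, $u_j=p_j$, fully polynomial approximation schemes were given by Janiak, Kovalyov, Kubiak and Werner [4] and by Kellerer and Strusevich [7].

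For general $u_j$, the best earlier guarantee known to us is implicit in the work of Höhn, Mestre and Wiese [8, Theorem 3]. For jobs with arbitrary nondecreasing cost functions, they compute in polynomial time a schedule at speed $1+\varepsilon$ which costs no more than the optimum at unit speed. Reversing the sequence turns our problem into theirs, with lengths $w_j$ and costs $f_j(y)=\min\{p_jy,(p_j-u_j)y+c_ju_j\}$; see (2.1) below. Since $f_j((1+\varepsilon)y)\le(1+\varepsilon)f_j(y)$, this gives a polynomial time approximation scheme. The degree of its polynomial grows with $1/\varepsilon$.

We give a scheme which takes $2^{O(1/\sqrt\varepsilon)}n+O(n\log n)$ operations, with no restriction on the data. We also prove that time $2^{O(\varepsilon^{-1/2+\delta})}$ times a polynomial is impossible for every $\delta>0$, provided that the Satisfiability Hypothesis [9] holds. This hypothesis says that 3SAT on formulas of length $s$ has no $2^{O(s^{1-\delta})}$ time algorithm for any $\delta>0$. A similar square root was found by Chen, Tao and Verschae [10] for a different problem, load balancing in the $\ell_q$-norm.

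The square root arises as follows. The objective is a squared $L^2$-norm plus a linear term. If two partial solutions have load profiles within $\sqrt\varepsilon$ of each other, and the gradient is known within $\sqrt\varepsilon$, then one of them can be discarded at a loss of order $\varepsilon$. At this precision there are only $2^{O(1/\sqrt\varepsilon)}$ profiles and gradients. The main task is to keep the losses from accumulating. We do this with a quadtree on the two Smith ratios of a job, and with a change of variable which makes the losses at different scales summable.

Section 2 transforms the problem into one of selecting intervals. Section 3 presents the scheme and proves the main result, Theorem 3.1. Section 4 proves the lower bounds. Logarithms are to base 2. Comparisons, and roundings to an integer or to a power of 4, count as arithmetic operations.

## § 2. Equivalence with an Interval Selection Problem

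For a fixed sequence, let $y_j$ be the total weight of job $j$ and the jobs after it. The cost is

$$\sum_j\big((p_j-t_j)y_j+c_jt_j\big).\tag{2.1}$$

It is linear in each $t_j$, so we may assume $t_j\in\{0,u_j\}$ (see [2]). Let $S$ be the set of uncompressed jobs, and put

$$a_j=\frac{p_j-u_j}{w_j},\qquad b_j=\frac{p_j}{w_j},\qquad \rho_j=\begin{cases}b_j,&j\in S,\\ a_j,&j\notin S.\end{cases}$$

By Smith's rule [11], an optimal sequence for $S$ has nondecreasing $\rho_j$. Its cost $Z(S)$ equals $\sum_jw_j^2\rho_j+\sum_{i<j}w_iw_j\min\{\rho_i,\rho_j\}+\sum_{j\notin S}c_ju_j$. With $W_S(x)=\sum_{j:\rho_j>x}w_j$, this becomes

$$Z(S)=\frac12\int_0^\infty W_S^2\,dx+\frac12\sum_jw_j^2\rho_j+\sum_{j\notin S}c_ju_j.\tag{2.2}$$

Such area formulas go back to Eastman, Even and Isaacs [12]. We write $w(S)=\sum_{j\in S}w_j$, and likewise for other job data. Substituting $W_S=W_\emptyset+\sum_{j\in S}w_j\mathbf 1_{[a_j,b_j)}$ gives

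$$Z(S)=Z(\emptyset)+\ell(S)+\frac12\int_0^\infty\Big(\sum_{j\in S}w_j\mathbf 1_{[a_j,b_j)}\Big)^2dx,\tag{2.3}$$

where

$$\ell_j=w_j\int_{a_j}^{b_j}W_\emptyset\,dx+\frac12w_ju_j-c_ju_j.$$

Thus we have to select weighted intervals so as to minimize half the integral of the squared load plus a linear term.

Let $J'=\{j:\ell_j<0\}$. Every job of $J'$ has $u_j>0$ and $c_j>0$. By (2.3), some optimal set $S^*$ is contained in $J'$. We fix such a set and assume $J'\ne\emptyset$, since otherwise $\emptyset$ is optimal.

We first bound the load of $S^*$ by a function which can be computed from the input. Let

$$H(x)=\max\big\{y\ge0:\ w(\{j\in J':b_j>x,\ c_j\ge y\})\ge y\big\}.$$

This is a nonincreasing, right-continuous step function. It jumps only at points $b_j$ with $j\in J'$, and it is positive exactly on $[0,\max_{J'}b_j)$.

**Lemma 2.1.** *We have $w(\{j\in S^*:b_j>x\})\le2H(x)$ for all $x\ge0$, and $\int_0^\infty H^2dx\le2Z^*$.*

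**Proof.** In the optimal schedule every $j\in S^*$ satisfies $c_j\ge y_j$, since otherwise compressing $j$ would lower (2.1). Suppose that $\{j\in S^*:b_j>x\}$ has weight $y>0$. List this set in the order of processing, and take the shortest prefix of weight at least $y/2$. Every job of the prefix has $c_j\ge y_j>y/2$. Hence $H(x)\ge y/2$.

Next, the jobs of $J'$ with $b_j>x$ and $c_j\ge H(x)$ have weight at least $H(x)$. Each of them either is counted in $W_{S^*}(x)$, or is compressed and has $a_j\le x<b_j$. Therefore

$$H^2\le HW_{S^*}+\sum_{j\notin S^*}c_jw_j\mathbf 1_{[a_j,b_j)}.$$

Use $HW_{S^*}\le(H^2+W_{S^*}^2)/2$ and integrate. Since $w_j(b_j-a_j)=u_j$, formula (2.2) gives $\frac12\int H^2\le Z^*$. ∎

Where $H(x)>0$, let $V(x)$ be the least number of the form $4^i$, $i\in\mathbb Z$, which is at least $2H(x)$. Elsewhere let $V(x)=0$. Then $V\le8H$, so

$$\int_0^\infty V^2dx\le128Z^*.\tag{2.4}$$

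Let $v_1<\dots<v_q$ be the positive values of $V$. Then $v_{r+1}\ge4v_r$. Write $V=v_r$ on $[x_{r+1},x_r)$, where $x_1>\dots>x_{q+1}=0$, and put $x_s=0$ for all $s>q$. The *classes*

$$J_r=\{j\in J':x_{r+1}<b_j\le x_r\},\qquad r=1,\dots,q,$$

are nonempty and partition $J'$. Lemma 2.1, applied at $x_{r+1}$, gives

$$w(S^*\cap J_r)\le v_r.\tag{2.5}$$

Call $S\subseteq J'$ *admissible* if $w(S\cap J_r)\le2v_r$ for every $r$. An admissible set satisfies

$$w\big(S\cap(J_1\cup\dots\cup J_s)\big)\le3v_s\qquad(1\le s\le q).\tag{2.6}$$

Fix a precision parameter $m=2^L$, where $L\ge1$ is an integer. We shorten the intervals so that distant classes do not interact. For $j\in J_r$, let $I_j=[\max\{a_j,x_{r+L}\},b_j)$, which is nonempty. For $S\subseteq J'$ put

$$X_S=\sum_{j\in S}w_j\mathbf 1_{I_j},\qquad F(S)=Z(\emptyset)+\ell(S)+\frac12\int_0^\infty X_S^2\,dx.$$

**Lemma 2.2.** *If $S$ is admissible, then $F(S)\le Z(S)\le F(S)+1152Z^*/m^2$.*

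**Proof.** Let $X^\circ\ge X_S$ be the load in (2.3). On $[x_{s+1},x_s)$ only the classes $J_1,\dots,J_s$ contribute to it, so $X^\circ\le3v_s$ there. Only classes $J_r$ with $r\le s-L$ contribute to $X^\circ-X_S$ there. By (2.6), this difference is at most $3\cdot4^{-L}v_s=3v_s/m^2$. Thus

$$0\le\tfrac12\big((X^\circ)^2-X_S^2\big)\le X^\circ(X^\circ-X_S)\le9V^2/m^2.$$

Now integrate and apply (2.4). ∎

We next give each class its own coordinate. Let $\mu(x)=\int_0^xV^{3/2}$. The *$r$-th coordinate* is $\tau=\mu(x)/\mu(x_r)$. It is an increasing bijection from $[0,x_r]$ to $[0,1]$. Put $E_r=v_r^{1/2}\mu(x_r)$. Since $\sum_{r\le s}v_r^{1/2}\le2v_s^{1/2}$, we have

$$\sum_{r=1}^qE_r=\int_0^{x_1}V(x)^{3/2}\sum_{r:\,x<x_r}v_r^{1/2}\,dx\le2\int_0^\infty V^2dx\le256Z^*.\tag{2.7}$$

When working in the $r$-th coordinate, we write

$$\omega_j=\frac{w_j}{v_r},\qquad Y_S=\frac{X_S}{v_r},\qquad \phi_S=\frac{v_r^{1/2}X_S}{V^{3/2}},$$

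and regard $Y_S$ and $\phi_S$ as functions of $\tau\in[0,1)$.

Let $\mathcal B$ be the set of finite sums $\sum_i\lambda_i\mathbf 1_{[\alpha_i,\beta_i)}$ on $[0,1)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Clearly $Y_S\in\omega(S)\mathcal B$.

**Lemma 2.3.** *Let $S$ be admissible and let $S'\subseteq J'$. In the $r$-th coordinate, put $D=Y_{S'}-Y_S$. Then $\phi_S\in6\mathcal B$, so that $0\le\phi_S\le6$, and*

$$\frac12\int_0^{x_r}(X_{S'}^2-X_S^2)\,dx\le E_r\int_0^1\Big(\phi_SD+\frac12D^2\Big)d\tau.\tag{2.8}$$

**Proof.** By (2.6), the restriction of $X_S$ to $[x_{s+1},x_s)$ is a nonnegative combination of interval indicators whose coefficients sum to at most $3v_s$. Hence $\phi_S$ is such a combination with coefficient sum at most $\sum_{s\ge r}3(v_r/v_s)^{1/2}\le6$.

Since $dx=\mu(x_r)V^{-3/2}d\tau$, the left side of (2.8) equals

$$E_r\int_0^1\Big(\phi_SD+\frac12(v_r/V)^{3/2}D^2\Big)d\tau.$$

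Finally, $V\ge v_r$ on $[0,x_r)$. ∎

## § 3. Approximation Scheme

We need a small net for $\mathcal B$. Its size is given by the classical entropy bound for monotone functions of Birman and Solomjak [13]. We include a constructive proof. The norm of $L^2(U)$ is denoted by $\|\cdot\|_U$, and the subscript is omitted for $U=[0,1)$.

**Lemma 3.1.** *In time $2^{O(m)}$ one can construct a set $\mathcal N$ of $2^{O(m)}$ step functions, each with at most $m^3$ pieces, such that every $f\in\mathcal B$ satisfies $\|f-g\|\le6/m$ for some $g\in\mathcal N$.*

**Proof.** First let $f:[0,1)\to[0,1]$ be nondecreasing. For $k=0,\dots,L$, divide $[0,1)$ into $4^km$ equal half-open cells. On each cell, let $f_k$ be the value of $f$ at the left end, rounded down to a multiple of $2^k/m$. Then $f_k\le f$, and $f_k$ is nondecreasing. The number of possibilities for $f_k$ is at most

$$\binom{4^km+m/2^k}{m/2^k}\le\big(e(8^k+1)\big)^{m/2^k}.$$

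The series $\sum(k+1)2^{-k}$ converges. Hence there are $2^{O(m)}$ possibilities for $g=\max_kf_k$, and they can be listed in time $2^{O(m)}$.

If $f-g\ge2^k/m$ at some point, then $\lfloor mf/2^k\rfloor$ is not constant on the cell of the $k$-th division containing that point. This happens in at most $m/2^k$ cells, of total length at most $8^{-k}$. Therefore

$$\|f-g\|^2\le\frac1{m^2}+\sum_{k=0}^L\Big(\frac{2^{k+1}}m\Big)^28^{-k}\le\frac9{m^2}.$$

Every member of $\mathcal B$ is the difference of two nondecreasing functions with values in $[0,1]$. So we let $\mathcal N$ consist of the differences of two listed functions. ∎

For a half-open interval $A\subseteq[0,1)$ of length $h$, let $\mathcal N_A$ be the copy of $\mathcal N$ on $A$ obtained by an affine change of the argument. Every $f\in\mathcal B$ is within $6\sqrt h/m$ of a member of $\mathcal N_A$ in the norm $\|\cdot\|_A$.

The algorithm has two steps. The first computes a short list of subsets of each class. The second chooses one set from each list.

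**Step 1.** For each $r$, work in the $r$-th coordinate. Write $I_j=[\alpha_j,\beta_j)$ for $j\in J_r$, and put $\gamma=1/(8m^6)$. For half-open dyadic intervals $A,B\subseteq[0,1)$ of the same length $h=2^{-i}$, $0\le i\le2L$, let

$$J_r(A,B)=\{j\in J_r:\ \alpha_j\in A,\ \inf B<\beta_j\le\sup B\}.$$

The pairs $(A,B)$ for which this set is nonempty are the nodes of level $i$ of a tree. The children of a node are obtained by halving $A$ and $B$, and their job sets partition its job set. The root has the job set $J_r$, the leaves have $h=m^{-2}$, and there are at most $2m^4$ nodes.

The indicators of the intervals $I_j$, $j\in J_r(A,B)$, agree outside $A\cup B$. Hence, for $R,R'\subseteq J_r(A,B)$,

$$|Y_{R'}-Y_R|\le|\omega(R')-\omega(R)|\quad\text{outside }A\cup B.\tag{3.1}$$

Going up from the leaves, we compute at each node a list of subsets of its job set.

*At a leaf* we use the familiar division of knapsack items into large and small ones (see [14]). Call $j$ large if $\omega_j>\gamma$, and small otherwise.

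(a) For each integer $k\in[0,2/\gamma^2]$, find by dynamic programming a set of large jobs which minimizes $\ell$ subject to $\sum\lfloor\omega_j/\gamma^2\rfloor=k$, if such a set exists.

(b) Sort the small jobs by nondecreasing $\ell_j/w_j$. For each integer $k\in[0,2/\gamma]$, take the shortest prefix with $\omega\ge k\gamma$, or all small jobs if there is no such prefix.

The list consists of those unions $R$ of a set from (a) and a set from (b) which have $\omega(R)\le2$.

*At an inner node* $(A,B)$, a *candidate* is a set $R$ with $\omega(R)\le2$ which is the union of one set from the list of each child. Its *type* is $(k,g_A,g_B)$. Here $k=\lfloor\omega(R)/\gamma\rfloor+1$, and $g_A\in\mathcal N_A$ and $g_B\in\mathcal N_B$ are nearest to $Y_R/(k\gamma)$ on $A$ and on $B$, with a fixed rule for ties.

A *test function* $\psi$ equals a member of $6\mathcal N_A$ on $A$, a member of $6\mathcal N_B$ on $B$, and zero elsewhere. If $A=B$, only one member is chosen. For each occurring type and each test function, we put on the list one candidate of that type which minimizes

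$$\ell(R)+E_r\int_0^1\psi Y_R\,d\tau.\tag{3.2}$$

The list has at most $(2/\gamma+1)|\mathcal N|^4=2^{O(m)}$ members, whatever the level of the node. Denote the list at the root by $\mathcal R_r$.

**Lemma 3.2.** *Let $S$ be admissible, let $(A,B)$ be a node, and let $R=S\cap J_r(A,B)$ satisfy $\omega(R)\le5/4$. If the node is inner, suppose that $R$ is a candidate. Then the list of the node contains a set $R'$ such that $|\omega(R')-\omega(R)|\le4\gamma$ and $S'=(S\setminus R)\cup R'$ satisfies*

$$F(S')-F(S)\le1152E_r\Big(\frac{\theta\,\omega(R)}{m^2}+\gamma\Big),$$

*where $\theta=1$ at a leaf and $\theta=h$ at an inner node.*

**Proof.** For any $R'\subseteq J_r(A,B)$, the loads $X_S$ and $X_{S'}$ agree on $[x_r,\infty)$. With $D=Y_{R'}-Y_R$, Lemma 2.3 gives

$$F(S')-F(S)\le\ell(R')-\ell(R)+E_r\int_0^1\Big(\phi_SD+\frac12D^2\Big)d\tau.\tag{3.3}$$

Put $U=A\cup B$.

Suppose that the node is a leaf. Replace the large jobs of $R$ by the set from (a) with the same rounded sum $k$. This does not increase $\ell$. Each large job contributes at least $1/\gamma$ to $k$, so both sets have at most $2/\gamma$ jobs. Their $\omega$-weights therefore both lie in $[k\gamma^2,k\gamma^2+2\gamma]$.

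Let $z$ be the $\omega$-weight of the small jobs of $R$. Replace these jobs by the prefix from (b) with $k=\lceil z/\gamma\rceil$. Its $\omega$-weight lies in $[z,z+2\gamma]$. All $\ell_j$ are negative, so a prefix minimizes $\ell$ among all sets of small jobs of no greater weight. Thus $\ell$ again does not increase.

The resulting set $R'$ has $\omega(R')\le\omega(R)+4\gamma\le2$, so it is on the list. By (3.1), $|D|\le\omega(R)\mathbf 1_U+4\gamma\le2$. Since $U$ has length at most $2/m^2$, the right side of (3.3) is at most

$$7E_r\int_0^1|D|\,d\tau\le7E_r\big(2\omega(R)/m^2+4\gamma\big).$$

Now suppose that the node is inner. Let $(k,g_A,g_B)$ be the type of $R$, and put $\lambda=k\gamma$ and $\eta=6\sqrt{2h}/m$. Note that $\lambda\le\omega(R)+\gamma\le2$. Since $\phi_S\in6\mathcal B$, some test function satisfies $\|\phi_S-\psi\|_U\le6\eta$. Let $R'$ be the set retained for this $\psi$ and the type of $R$.

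Both $Y_R/\lambda$ and $Y_{R'}/\lambda$ belong to $\mathcal B$, and they have the same nearest net members. Hence $\|D\|_U\le2\lambda\eta$. Also $|\omega(R')-\omega(R)|\le\gamma$, so $|D|\le\gamma$ outside $U$ by (3.1). The choice (3.2) gives $\ell(R')-\ell(R)\le-E_r\int\psi D$. By (3.3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}F(S')-F(S)&\le E_r\int_0^1\Big((\phi_S-\psi)D+\frac12D^2\Big)d\tau\\&\le E_r\big(12\lambda\eta^2+2\lambda^2\eta^2+7\gamma\big)\\&\le E_r\Big(\frac{1152\,h\,(\omega(R)+\gamma)}{m^2}+7\gamma\Big).\end{aligned}$$

As $h/m^2\le1/4$, the claim follows. ∎

The factor $h$ in Lemma 3.2 makes the total loss independent of the depth of the tree.

**Lemma 3.3.** *There are sets $R_r\in\mathcal R_r$, $r=1,\dots,q$, with*

$$F(R_1\cup\dots\cup R_q)\le Z^*+\frac{4608}{m^2}\sum_rE_r.$$

**Proof.** Start with $S=S^*$, for which $F(S)\le Z^*$. Treat the classes one after another. Within class $r$, apply Lemma 3.2 to all nodes, level by level from the leaves to the root, each time replacing $S$ by $S'$.

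By (2.5), at all times

$$\omega(S\cap J_r)\le1+2m^4\cdot4\gamma=1+m^{-2}\le5/4.$$

So $S$ remains admissible. When an inner node is reached, the part of $S$ in its job set is a union of sets from the lists of its children, and hence is a candidate. Thus the lemma always applies, and at the end $S\cap J_r\in\mathcal R_r$.

Nodes of one level have disjoint job sets, so their values $\omega(R)$ sum to at most $5/4$. The values of $\theta$ on the different levels sum to at most $3$. The total increase of $F$ in class $r$ is therefore at most

$$1152E_r\Big(\frac{15}{4m^2}+2m^4\gamma\Big)=\frac{4608E_r}{m^2}.\qquad∎$$

**Step 2.** For $P\subseteq J_1\cup\dots\cup J_r$, let

$$\kappa_r(P)=\ell(P)+\frac12\int_{x_{r+1}}^\infty X_P^2\,dx.$$

Start with $\mathcal P_0=\{\emptyset\}$. For $r=1,\dots,q$, form

$$\mathcal C_r=\{P\cup R:\ P\in\mathcal P_{r-1},\ R\in\mathcal R_r\}.$$

All these sets are admissible. If $r<q$, reduce $\mathcal C_r$ to a list $\mathcal P_r$ as follows, working in the $(r+1)$-th coordinate. Each $P\in\mathcal C_r$ has $w(P)\le3v_r\le v_{r+1}$, so $Y_P\in\mathcal B$. Its *type* is the member of $\mathcal N$ nearest to $Y_P$, with a fixed rule for ties. For each occurring type and each $\psi\in6\mathcal N$, put into $\mathcal P_r$ one set of that type which minimizes

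$$\kappa_r(P)+E_{r+1}\int_0^1\psi Y_P\,d\tau.\tag{3.4}$$

Finally, choose $\bar S\in\mathcal C_q$ which minimizes $\kappa_q=F-Z(\emptyset)$. Fully compress the jobs outside $\bar S$, and sequence all jobs by Smith's rule.

**Theorem 3.1.** *Let $0<\varepsilon\le1$, and let $m$ be the least power of two with $m^2\ge2^{21}/\varepsilon$. For every instance of $1/cpt/\sum w_jC_j+c_jt_j$, the algorithm returns a schedule of cost at most $(1+\varepsilon)Z^*$. It uses*

$$2^{O(1/\sqrt\varepsilon)}n+O(n\log n)$$

*arithmetic operations, on rationals whose length is polynomial in the input length and $1/\varepsilon$.*

**Proof.** Take $R_1,\dots,R_q$ from Lemma 3.3. Suppose that $r<q$ and $S=P\cup R_{r+1}\cup\dots\cup R_q$ with $P\in\mathcal C_r$. Initially this holds with $r=1$ and $P=R_1$. The set $S$ is admissible, so in the $(r+1)$-th coordinate some $\psi\in6\mathcal N$ satisfies $\|\phi_S-\psi\|\le36/m$.

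Let $P'\in\mathcal P_r$ be the set retained for this $\psi$ and the type of $P$. Put $S'=(S\setminus P)\cup P'$ and $D=Y_{P'}-Y_P$. Then $\|D\|\le12/m$. The intervals of the classes after $J_r$ lie in $[0,x_{r+1})$. Hence (2.8) and (3.4) give

$$\begin{aligned}F(S')-F(S)&=\kappa_r(P')-\kappa_r(P)+\frac12\int_0^{x_{r+1}}(X_{S'}^2-X_S^2)\,dx\\&\le E_{r+1}\int_0^1\Big((\phi_S-\psi)D+\frac12D^2\Big)d\tau\le\frac{504E_{r+1}}{m^2}.\end{aligned}$$

Since $P'\cup R_{r+1}\in\mathcal C_{r+1}$, we may repeat the argument with $S'$ and $r+1$. We end with a member of $\mathcal C_q$. By Lemmas 2.2 and 3.3 and by (2.7),

$$Z(\bar S)\le Z^*+\frac{256(4608+504)+1152}{m^2}Z^*\le\Big(1+\frac{2^{21}}{m^2}\Big)Z^*\le(1+\varepsilon)Z^*.$$

It remains to count operations. The numbers $\ell_j$ are obtained by sorting and prefix sums. To compute $H$, insert the jobs of $J'$ in order of decreasing $b_j$ into a balanced search tree with keys $c_j$ which stores subtree weights. Each value of $H$ is then found by one descent. These computations, the values of $\mu$ at all endpoints, and all sorting take $O(n\log n)$ operations.

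In Step 1 a node has at most four children, and hence $2^{O(m)}$ candidates. Types and the values (3.2) are found by running through the nets. Thus an inner node takes $2^{O(m)}|J_r(A,B)|$ operations, and so does a leaf. Each job belongs to $2L+1$ nodes, so Step 1 takes $2^{O(m)}n$ operations.

In Step 2 we have $|\mathcal P_r|\le|\mathcal N|^2$. Store each set $P\cup R$ by pointers to $P$ and $R$, together with the value

$$\kappa_r(P\cup R)=\kappa_{r-1}(P)+\ell(R)+\frac12\int_{x_{r+1}}^{x_r}X_{P\cup R}^2\,dx,$$

where $\kappa_0(\emptyset)=0$. Stage $r$ needs loads only on $[0,x_r)$. By the definition of $I_j$, these involve only the classes $J_s$ with $r-L<s\le r$. Each job is thus examined in at most $L$ stages, and Step 2 also takes $2^{O(m)}n$ operations.

Since every $v_r$ is a power of 4, the numbers $v_r^{1/2}$ are rational. Every number used is obtained from the data and the nets by a bounded number of nested products, quotients and sums of polynomially many terms. So its length is polynomial. Finally, $m=O(1/\sqrt\varepsilon)$. ∎

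Taking $\varepsilon=1/\lceil\log n\rceil^2$ gives the following consequence.

**Corollary 3.1.** *There is a deterministic polynomial time algorithm with ratio $1+1/\log^2n$ for all instances with $n\ge2$ jobs.*

## § 4. Lower Bounds

We use the Satisfiability Hypothesis of Stearns and Hunt [9] in the following form.

**(SH)** For no $\delta>0$ can the satisfiability of 3CNF formulas of length $s$ be decided deterministically in time $2^{O(s^{1-\delta})}$.

We do not assume the stronger Exponential Time Hypothesis, whose refutation was announced in 2026. The use of SH in its place is discussed in [15], where it is also combined with the next result.

Dinur's PCP theorem [16] provides a constant $\sigma>0$ and a polynomial time algorithm which maps a 3CNF formula of length $s$ to a 3CNF formula with $M\le s(\log s)^{O(1)}$ clauses. If the first formula is satisfiable, so is the second. Otherwise every assignment violates at least $\sigma M$ clauses of the second.

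The variable and clause gadgets below are adapted from the hardness proof for graph balancing of Ebenlendr, Krčál and Sgall [17].

**Lemma 4.1.** *Given a 3CNF formula with $M$ clauses, one can construct in polynomial time numbers $\Lambda>0$ and $Z_0=O(M^3)$, and an instance with $O(M)$ jobs whose data are positive integers bounded by a polynomial in $M$, such that:*

(i) *if the formula is satisfiable, then $Z^*\le\Lambda(Z_0+1/8)$;*

(ii) *if every assignment violates at least $d$ clauses, then $Z^*\ge\Lambda(Z_0+d/4)$.*

**Proof.** By repeating literals, assume that each clause has exactly three occurrences of literals. Let $k_\xi\ge1$ be the number of occurrences of the variable $\xi$, with either sign. Create a *site* for each of the two literals of each variable, one for each clause, and one spare site. Number the sites $1,\dots,K$, where $K\le7M+1$.

A job of weight $w$ *joining* sites $a<b$ has $p=wb$ and $u=w(b-a)$. Its two Smith ratios are $a$ and $b$. A choice of $S$ therefore places each job $j$ at one of its two sites, namely $\rho_j$.

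Give both literals of $\xi$ the quota $k_\xi$, each clause the quota $2$, and the spare site the quota $6M$. Denote the quota of site $i$ by $Q(i)$. The jobs are as follows:

- For each variable $\xi$, a job of weight $k_\xi$ joins its two literals.
- For each occurrence of a literal in a clause, a job of weight $1$ joins the literal and the clause.
- For each literal or clause site $i$, there are $Q(i)$ filler jobs of weight $1$ joining $i$ and the spare site.

The total weight and the total quota both equal $14M$. Put

$$T(x)=\sum_{i>x}Q(i),\qquad c_j=\frac{w_j}2+\frac1{b_j-a_j}\int_{a_j}^{b_j}T\,dx.$$

Then $c_ju_j=\frac12w_j^2(b_j-a_j)+w_j\int_{a_j}^{b_j}T$. Since $\int TW_S=\sum_jw_j\int_0^{\rho_j}T$, formula (2.2) becomes

$$Z(S)=Z_0+\frac12\int_0^K(W_S-T)^2dx,\tag{4.1}$$

where

$$Z_0=\sum_j\Big(\frac12w_j^2b_j+w_j\int_0^{b_j}T\,dx\Big)-\frac12\int_0^KT^2dx=O(M^3).$$

Suppose that an assignment satisfies the formula. Place each variable job at the false literal. For each clause, place the job of one true occurrence at its literal, and the other two occurrence jobs at the clause. No quota is exceeded. Use filler jobs to meet the quotas of all literals and clauses exactly, and place the remaining fillers at the spare site. Its quota is then met as well. Hence $W_S=T$ and $Z(S)=Z_0$.

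Now let $S$ be arbitrary, and let $Q_S(i)$ be the weight placed at site $i$. Call a literal false if its variable job is placed at it. This defines an assignment. Consider a clause which it violates. If all three occurrence jobs are at the clause, the quota of the clause is exceeded. Otherwise one of them is at a false literal. The quota there is already filled by the variable job, so every such occurrence job adds one to the excess. Thus, in case (ii),

$$\sum_i|Q_S(i)-Q(i)|\ge d.$$

The function $W_S-T$ has a constant integer value $G_i$ on $[i,i+1)$. We have $G_0=G_K=0$ and $Q_S(i)-Q(i)=G_{i-1}-G_i$. Consequently $d\le2\sum|G_i|\le2\sum G_i^2$, and (4.1) gives $Z(S)\ge Z_0+d/4$.

To make the data integral, put $\Lambda=8\sum_ju_j$. Keep $p_j$ and $u_j$, and replace $w_j$ by $\Lambda w_j$ and $c_j$ by $\lceil\Lambda c_j\rceil$. The cost of every schedule is multiplied by $\Lambda$ and then increased by an amount between $0$ and $\sum u_j=\Lambda/8$. This gives (i) and (ii). ∎

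**Theorem 4.1.** *The problem $1/cpt/\sum w_jC_j+c_jt_j$ is strongly NP-hard. Moreover, if SH holds, then for every fixed $\delta\in(0,1/2)$:*

(i) *no deterministic approximation scheme runs in time $2^{O(\varepsilon^{-1/2+\delta})}$ times a polynomial in the input length;*

(ii) *no deterministic polynomial time algorithm has ratio $1+(\log n)^{-2-\delta}$.*

**Proof.** Lemma 4.1 with $d=1$ proves strong NP-hardness.

For the other claims we may assume that $\delta$ is rational. Apply Dinur's transformation to a formula of length $s$, and then Lemma 4.1 with $d=\lceil\sigma M\rceil$. The two bounds on $Z^*$ differ by at least $\Lambda\sigma M/8$, and the smaller one is $O(\Lambda M^3)$. Hence, for a sufficiently small rational constant $c>0$, a $(1+\varepsilon)$-approximation with $\varepsilon=c/M^2$ decides satisfiability. A scheme as in (i) would do this in time $2^{O(M^{1-2\delta})}s^{O(1)}=2^{O(s^{1-\delta})}$, contrary to SH.

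For (ii), keep this $\varepsilon$ and put $n_0=2^{\lceil\varepsilon^{-1/(2+\delta)}\rceil}$. In the last step of the construction use $\Lambda=8(n_0+\sum u_j)$, and then add $n_0$ jobs with $w_j=p_j=u_j=c_j=1$. These jobs can be compressed to length zero and put first, so they raise the optimum by an amount between $0$ and $n_0$. Both bounds of Lemma 4.1 therefore remain valid. The new instance has $n\ge n_0$ jobs, so $(\log n)^{-2-\delta}\le\varepsilon$. An algorithm as in (ii) would decide satisfiability in time $(n_0+s)^{O(1)}=2^{O(M^{2/(2+\delta)})}s^{O(1)}$, again contrary to SH. ∎

Theorems 3.1 and 4.1 show that, under SH, $1/2$ is the least constant $\alpha$ for which the problem has a deterministic approximation scheme with running time $2^{O(\varepsilon^{-\alpha})}$ times a polynomial. They do not exclude a saving of a factor $\varepsilon^{-o(1)}$ in the exponent. The constants in Section 3 are large, and we make no claim about practical performance.
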